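# The Price of Interpolation in CUR Matrix Decomposition: Cross Approximation Can Fail for Every Choice of Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUR decomposition approximates a matrix from $c$ of its columns and $r$ of its rows. The classical way to link them is to invert their intersection, so that the approximation interpolates the matrix there. The standard Nyström method, cross approximation (Gaussian elimination) and subspace sampling all do this. Wang and Zhang proved that the standard Nyström method has no relative-error bound in the Frobenius norm. Their proof needs the rows and the columns to have the same indices.

We study what interpolation costs when rows and columns are chosen freely, with full knowledge of the matrix. We construct arbitrarily large matrices on which every cross approximation, with up to a third of all rows as pivots, has error $\Omega((k/\log k)^{1/4})$ times the best rank-$k$ error. Thus no amount of oversampling gives an absolute constant factor. The same construction gives a Hölder continuous function on the unit square whose $L^2$ norm Gaussian elimination cannot reduce by one percent, whatever the pivots and however many steps are taken. For rectangular intersections we find sharp thresholds. An absolute constant factor is attainable exactly when $|r-c|$ may be of order $k$, and a factor $1+\epsilon$ needs an intersection of size $\Theta(k/\epsilon)\times\Theta(k/\epsilon^2)$.

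## 1. Introduction

The truncated singular value decomposition gives the best rank-$k$ approximation $A_k$ to a matrix $A$, but its factors mix all rows and columns. Approximations built from actual rows and columns are often preferred, because they keep the sparsity and the meaning of the data and can be formed from few entries. The basic question about them is how much accuracy they give up.

### 1.1 The CUR Matrix Decomposition

Choose a set $\mathcal J$ of $c$ columns and a set $\mathcal I$ of $r$ rows, and write
$$C=A_{:,\mathcal J},\qquad R=A_{\mathcal I,:},\qquad W=A_{\mathcal I,\mathcal J}.$$
A CUR decomposition is a product $CUR$ with $U\in\mathbb R^{c\times r}$. Its *approximation factor* is $\|A-CUR\|_F/\|A-A_k\|_F$.

When $U$ is unrestricted, the problem is well understood. Wang and Zhang (2013) reached the factor $1+\epsilon$ with $c=O(k/\epsilon)$ and $r=O(k/\epsilon^2)$, using $U=C^\dagger AR^\dagger$. Boutsidis and Woodruff (2014) reduced both sizes to the optimal $O(k/\epsilon)$.

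### 1.2 The Interpolating Models

We call a CUR decomposition *interpolating* if it agrees with $A$ on $\mathcal I\times\mathcal J$, that is, if
$$WUW=W.$$
Three widely used models have this property.

- **The standard Nyström method.** Here $A$ is positive semidefinite, $\mathcal I=\mathcal J$, and $U=W^\dagger$.
- **Cross approximation.** Here $W$ is square and nonsingular, and $U=W^{-1}$. The error $A-CW^{-1}R$ is the Schur complement left by Gaussian elimination on the chosen pivots. This model covers every pivoting rule, including maximal volume and adaptive cross approximation (Bebendorf, 2000).
- **Rectangular crosses.** Here $U=W^\dagger$, or $U=(DW)^\dagger D$ with positive diagonal weights $D$, as in the subspace sampling algorithm of Drineas et al. (2008).

Wang and Zhang (2013) showed that the factor of the first model must grow with the order of the matrix, and this led them to replace $W^\dagger$. Their result does not tell whether the fault lies with interpolation or with the constraint $\mathcal I=\mathcal J$. On their adversarial matrix, a cross with one off-diagonal pivot in each diagonal block already has squared factor about $3$. One might therefore hope that enough well-chosen pivots always bring a cross within a constant factor of $A_k$.

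### 1.3 Contributions and Outline

Our main result, Theorem 4, shows that this hope is false. Its lower bound holds for all pivots and for any number of them up to a fixed fraction of the order, and it does not weaken as the order grows. It also covers nearly square intersections, where Theorem 5 gives a matching upper bound. Table 1 summarizes the bounds.

| Model | Lower bound | Upper bound |
|---|---|---|
| Standard Nyström | unbounded (Wang and Zhang) | none |
| Cross approximation | $\Omega(\sqrt{k/\log k})$ (Theorem 4) | $4k$ (Section 3.1) |
| Interpolating, $\lvert r-c\rvert\le g$, where $\sqrt{k\log k}\le g\le k$ | $\Omega(k/g)$ (Theorem 4) | $O(k/g)$ (Theorem 5) |

*Table 1: Worst-case squared approximation factors. The lower bounds allow $c$ to be any function of $k$. The upper bounds use $c<2k$.*

Because the lower bound does not depend on the order, the construction extends to infinite matrices and to functions. Theorem 7 gives a continuous function to which no sequence of cross approximations converges. Finally, Theorem 9 determines the sizes that an interpolating decomposition needs for the factor $1+\epsilon$.

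Section 2 fixes notation, Section 3 reviews earlier work and states the results we cite, and Section 4 presents the theorems. Section 5 concludes. The proofs are in the appendices.

## 2. Notation

Matrices are real and logarithms are natural. We write $\|x\|$ for the Euclidean norm, and $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and $M^\dagger$ is its Moore–Penrose inverse. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

Let $e_s(M)$ be the sum of the squares of all $s\times s$ minors of $M$, with $e_0(M)=1$. It equals the $s$-th elementary symmetric polynomial of the squared singular values.

We often pad $U$ with zeros, placing it on $\mathcal J\times\mathcal I$ in a matrix of the shape of $A^T$. With this convention, $CUR=AUA$.

## 3. Previous Work

Sections 3.1 and 3.2 review upper bounds for square and rectangular intersections. Section 3.3 reviews lower bounds, and Section 3.4 states the random matrix estimates that we use.

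### 3.1 Volume Sampling and Cross Approximation

**Lemma 1 (Volume Sampling)** (Deshpande et al., 2006; Guruswami and Sinop, 2012). *Let $s\le\operatorname{rank}(M)$, and draw a matrix $C$ of $s$ columns of $M$ with probability proportional to $\det(C^TC)$. Then*
$$\mathbb E\|M-CC^\dagger M\|_F^2=(s+1)\frac{e_{s+1}(M)}{e_s(M)}.$$
*Moreover, $e_{s+1}(M)\le e_s(M)\,\|M-M_k\|_F^2/(s+1-k)$ for every $s\ge k$.*

The error analysis of skeleton approximations goes back to Goreinov et al. (1997). Zamarashkin and Osinsky (2018) drew an $s\times s$ intersection with probability proportional to $\det(W)^2$, which gives expected squared error at most $(s+1)^2e_{s+1}(A)/e_s(A)$. By Lemma 1, the factor is then at most $k+1$ for $s=k$ and at most $2\sqrt k$ for $s=2k-1$. Cortinovis and Kressner (2020) derandomized this selection.

For functions of two variables, convergence is known under smoothness assumptions (Bebendorf, 2000; Townsend and Trefethen, 2015), or when the best low-rank errors decay fast enough (Schneider, 2010).

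### 3.2 Rectangular Intersections

Taking more rows than columns improves both stability and accuracy (Park and Nakatsukasa, 2024; de Hoog and Hegland, 2025). For a given $C$, choosing rows is a least squares sampling problem, and $O(c/\epsilon)$ weighted rows suffice for it (Chen and Price, 2019). We will derive that bound from the following result.

**Lemma 2 (Weighted Row Selection)** (Cohen et al., 2016). *For every matrix $M$, integer $c\ge1$ and $\eta\in(0,1/2)$, there is a diagonal matrix $D$ with $O(c/\eta^2)$ nonzero entries such that*
$$\|M^TD^2M-M^TM\|_2\le\eta\,\big(\|M\|_2^2+\|M\|_F^2/c\big).$$

### 3.3 Previous Lower Bounds

Every column-based approximation needs $\Omega(k/\epsilon)$ columns for the factor $1+\epsilon$ (Deshpande and Vempala, 2006; Boutsidis et al., 2014). Wang and Zhang (2013) proved that the squared factor of the standard Nyström method is $\Omega(1+mk/c^2)$ on a block diagonal matrix of order $m$. Each block is a multiple of the identity plus a constant matrix. This matrix is an ingredient of both of our constructions.

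For crosses of size exactly $k$, the factor $k+1$ cannot be improved. This is seen from $(\mathbf 1\mathbf 1^T+\delta I_{k+1})^{-1}$ as $\delta\to0$, but one more pivot reproduces that matrix exactly. We know of no earlier unbounded lower bound for freely chosen crosses that survives oversampling.

Epperly and Webber (2026) showed that the generalized Nyström method with random embeddings needs on the order of $k/\epsilon^2$ matrix–vector products. Theorem 9 is a counterpart for rows and columns that may be chosen after inspecting $A$.

### 3.4 Small Singular Values of Gaussian Matrices

**Lemma 3 (Gaussian Matrices).** *Let $G\in\mathbb R^{p\times p}$ and $H\in\mathbb R^{n\times p}$ each have independent standard normal entries.*

*(a)* (Szarek, 1991) *There is an absolute constant $\beta\ge1$ such that, for $1\le j\le p/2$,*
$$\mathbb P\big\{\sigma_{p-j+1}(G)>\beta j/\sqrt p\big\}\le\beta e^{-j^2/\beta}.$$

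*(b)* (Halko et al., 2011, Proposition 10.4) *If $2\le p\le n-4$ and $u\ge1$, then*
$$\mathbb P\Big\{\|H^\dagger\|_2\ge\frac{e\sqrt n}{n-p+1}\,u\Big\}\le u^{-(n-p+1)}.$$

The idea of setting the exponent $j^2$ against a union bound is due to Szarek (1990), who used it to bound Banach–Mazur distances.

## 4. Main Results

Section 4.1 treats square and nearly square intersections, Section 4.2 treats functions, and Section 4.3 treats the factor $1+\epsilon$. Section 4.4 explains the main construction.

### 4.1 Square and Nearly Square Intersections

**Theorem 4 (Lower Bound for Every Choice of Pivots).** *There is an absolute constant $\gamma>0$ with the following property. For all integers $k\ge2$ and $g\ge0$, there are nonsingular matrices $A$ of arbitrarily large order $m$ such that every interpolating CUR decomposition with $|r-c|\le g$ and $\min\{c,r\}\le m/3$ satisfies*
$$\|A-CUR\|_F^2\;\ge\;\frac{\gamma\,k}{g+\sqrt{k\log k}}\;\|A-A_k\|_F^2 .$$
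*In particular, for $g=0$, every $CW^\dagger R$ with a square intersection of size at most $m/3$ has approximation factor at least $\sqrt\gamma\,(k/\log k)^{1/4}$.*

Some cap on the size is needed, since a cross of size $m$ reproduces $A$. The next theorem shows that the dependence on $g$ is correct.

**Theorem 5 (Upper Bound with Extra Rows).** *Let $k\ge1$ and $0\le g\le k$. Every matrix $A$ has an interpolating CUR decomposition with $c\le2k-1$ and $c\le r\le c+g$ such that*
$$\|A-CUR\|_F^2\le\Big(2+\frac{25k}{g+1}\Big)\|A-A_k\|_F^2 .$$

**Remark 6.** For $\sqrt{k\log k}\le g\le k$, the worst-case squared factor is $\Theta(k/g)$. This is so whether one allows $2k$ columns or any larger function of $k$. In particular, an absolute constant factor is attainable if and only if $g=\Omega(k)$. For square crosses our bounds do not match: the worst-case factor lies between $\Omega((k/\log k)^{1/4})$ and $2\sqrt k$.

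### 4.2 A Function That Gaussian Elimination Cannot Approximate

Let $f$ be a function on $[0,1]^2$. Take points $x_1,\dots,x_s$ and $y_1,\dots,y_s$ for which $W=[f(x_i,y_j)]$ is nonsingular. The corresponding cross approximation is
$$\tilde f(x,y)=\sum_{i,j=1}^s f(x,y_j)\,(W^{-1})_{ji}\,f(x_i,y).$$
After any number of steps, Gaussian elimination on $f$ with any pivoting rule has produced a function of this form.

**Theorem 7 (Failure of All Cross Approximations).** *For every $\delta>0$ there is a nonzero function $f$ on $[0,1]^2$, Hölder continuous with exponent $1/200$, such that every cross approximation $\tilde f$, of every size, satisfies*
$$\|f-\tilde f\|_{L^2}\ge(1-\delta)\,\|f\|_{L^2}.$$

**Remark 8.** The truncated singular value expansions of $f$ converge to $f$ in $L^2$, as they do for every square-integrable function. No sequence of crosses converges to $f$, in $L^2$ or uniformly. Polynomial interpolation behaves better. By Faber's theorem no array of nodes works for all continuous functions, but by Marcinkiewicz's theorem each continuous function has an array that works for it. Here one function defeats all nodes.

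### 4.3 Relative-Error Bounds

**Theorem 9 (Sizes Needed for Relative Error).** *Let $k\ge1$ and $0<\epsilon\le1/36$.*

*(a) There is a matrix for which every interpolating CUR decomposition with factor at most $1+\epsilon$ has*
$$\min\{c,r\}\ge\frac{k}{9\epsilon}\qquad\text{and}\qquad\max\{c,r\}\ge\frac{k}{576\,\epsilon^2}.$$

*(b) Every matrix has an interpolating CUR decomposition with factor at most $1+\epsilon$, with $c=O(k/\epsilon)$, $r=O(k/\epsilon^2)$, and $U=(DW)^\dagger D$ for a positive diagonal $D$.*

Part (b) combines known results and is included to show that (a) is sharp. By (a), no choice of sampling probabilities or weights can bring subspace sampling down to the sizes of Boutsidis and Woodruff (2014). Interpolation costs a factor $\Theta(1/\epsilon)$ on one side.

### 4.4 Discussion of the Adversarial Construction

This subsection is an informal guide to the proofs of Theorems 4 and 7.

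Take a random orthogonal matrix of order $n$. It has at most $n^{2p}$ submatrices of size $p\times p$, and the chance that a given one avoids $j$ small singular values is $e^{-\Omega(j^2)}$. So every such submatrix has about $\sqrt{p\log n}$ small singular values, and inverting it amplifies the squared error by about $\sqrt{p/\log n}$. Adding $k$ large singular values forces $p\gtrsim k$.

This is not yet enough. If $n$ is exponentially large in $k$, the union bound gives nothing. If $n$ is smaller, a large cross can eliminate the whole block.

We therefore use a chain of blocks, called *levels*, whose orders grow and whose norms shrink. Consecutive levels are coupled, in a few directions, by the matrix
$$\begin{bmatrix}a&-\sqrt a\\ \sqrt a&a'\end{bmatrix},\qquad a,a'\ll1 .$$
All its entries are small, but eliminating the first variable leaves $1+a'$. Eliminating a whole level thus creates large singular values in the next one. These must be removed either by a small cross, which is inaccurate, or by eliminating that level too, which passes the problem on. A cross of limited size has to stop somewhere.

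The main work is to show that pivots in other levels cannot repair the small cross at the level where it stops. We spread the coupling directions evenly over the coordinates, so that a small set of pivots barely sees them.

## 5. Conclusion

The weakness that Wang and Zhang found in the intersection matrix $W^\dagger$ is not only an effect of symmetric selection. With free pivots the loss no longer depends on the order of the matrix, but it remains polynomial in $k$ under any oversampling, and it can prevent convergence altogether. An interpolating decomposition needs $\Theta(k)$ more indices on one side than on the other for a constant factor. It needs $\Theta(k/\epsilon^2)$ indices on one side for the factor $1+\epsilon$.

Two questions remain open. The first is the exact exponent for square crosses, which lies between $1/4$ and $1/2$. The second is the least smoothness that guarantees a convergent sequence of crosses. We have not optimized the Hölder exponent or the orders of our matrices.

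## Appendix A. Construction of the Adversarial Case

We first construct one level and then join the levels into a chain.

### A.1 One Level

**Lemma 10.** *There are absolute constants $\kappa\ge6$ and $k_0$ with the following property. Let $k\ge k_0$, $n=k^{32}$ and $a>0$. There exist an orthogonal $Q\in\mathbb R^{n\times n}$ and matrices $Z\in\mathbb R^{n\times k}$ and $Y\in\mathbb R^{n\times2k}$, where $[Z,Y]$ has orthonormal columns, such that the following hold with $\bar Z=Q^TZ$ and $\bar Y=Q^TY$.*

*(a) Every square submatrix of $Q$ is nonsingular, and every entry of $Q$ is at most $3\sqrt{(\log n)/n}$ in absolute value.*

*(b) Every row of $[Z,Y]$ and of $[\bar Z,\bar Y]$ has squared norm at most $k^2/(2n)$.*

*(c) Let $X$ be $I$ or $aI+ZZ^T$, and let $|\mathcal I|=|\mathcal J|=p$ with $1\le p\le n/2$. Let the columns of $S$ be an orthonormal basis for the range of $X_{:,\mathcal I}$. For every integer $j$ with $\kappa\sqrt{p\log k}\le j\le p/2$, the $p\times p$ matrix $S^TQ_{:,\mathcal J}$ has at least $j$ singular values that are at most $\kappa j/\sqrt{pn}$.*

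**Proof.** Let the columns of $[Z,Y]$ be the normalized indicator vectors of $3k$ disjoint sets of size $\lfloor n/(3k)\rfloor$. Its rows have squared norm at most $6k/n$. Draw $Q$ from the Haar measure on the orthogonal group. Almost surely all its minors are nonzero.

Each entry of $Q$ and of $[\bar Z,\bar Y]$ is distributed as a coordinate of a uniform unit vector. It therefore exceeds $3\sqrt{(\log n)/n}$ in absolute value with probability at most $2n^{-9/2}$. For large $k$ we have $27k\log n\le k^2/2$, so (a) and (b) hold with probability at least $1-4n^{-5/2}$.

For (c), fix $X$, $\mathcal I$, $\mathcal J$ and $j$. The matrix $S$ does not depend on $Q$. Hence $S^TQ_{:,\mathcal J}$ is distributed as $G(H^TH)^{-1/2}$, where $H$ is an $n\times p$ standard Gaussian matrix and $G$ is its top $p\times p$ block. The $i$-th singular value of this product is at most $\sigma_i(G)\|H^\dagger\|_2$.

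Lemma 3(b) with $u=64$ gives $\|H^\dagger\|_2\le128e/\sqrt n$, except with probability $8^{-n}$. Put $\kappa=128e\beta$. Then $j^2/\beta\ge128\,p\log k=4p\log n$. By Lemma 3(a), the claim fails for this choice with probability at most $\beta n^{-4p}+8^{-n}$.

There are two choices of $X$ and at most $n$ choices of $j$. There are at most $n^{2p}$ pairs $(\mathcal I,\mathcal J)$ of size $p$, and at most $4^n$ pairs in all. The total failure probability in (c) is at most $4\beta/n+2n\,2^{-n}$. So a suitable $Q$ exists when $k_0$ is large. ∎

### A.2 The Chain of Levels

Fix integers $k_1\ge k_0$, $g\ge0$ and $T\ge1$, and fix $\theta\in\{0,1\}$. For $t\ge1$ put
$$k_t=2^{t-1}k_1,\qquad n_t=k_t^{32},\qquad \nu_t^2=600\kappa^3\,\frac{g+\sqrt{k_t\log k_t}}{k_t},\qquad a_t=\frac{\nu_t}{\sqrt{n_t}},\qquad \omega_t=\frac{k_t^2}{\sqrt{n_t}} .$$
We assume throughout that $\nu_1\le1$. This forces $g\le k_1/600$ and $k_1\ge600$. Also $1/k_t\le\nu_t\le1$ for all $t$, so
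$$\omega_t\le k_t^3a_t,\qquad \sqrt{a_t}\le k_t^{-8}.\tag{1}$$

Let $Q_t,Z_t,Y_t,\bar Z_t,\bar Y_t$ be given by Lemma 10 for $k=k_t$ and $a=a_t$. For $k_t/2\le p\le n_t/2$, we will apply Lemma 10(c) with
$$j=4g+\big\lceil\kappa\sqrt{p\log k_t}\,\big\rceil,\qquad \sigma=\frac{\kappa j}{\sqrt{pn_t}}.\tag{2}$$
Here $j/p\le4\kappa(g+\sqrt{k_t\log k_t})/k_t=\nu_t^2/(150\kappa^2)$. Hence $j\le p/2$, as the lemma requires, and
$$\frac{a_t^2\,j}{\sigma^2}=\frac{\nu_t^2\,p}{\kappa^2j}\ge150.\tag{3}$$

Let $A$ be the block tridiagonal matrix with $T$ levels, of orders $n_1,\dots,n_T$, whose nonzero blocks are
$$A_{11}=a_1Q_1+\theta Z_1\bar Z_1^T,\qquad A_{tt}=a_tQ_t\quad(t\ge2),$$
$$A_{t,t+1}=-\sqrt{a_t}\;Y_t\bar Z_{t+1}^T,\qquad A_{t+1,t}=\sqrt{a_t}\;Z_{t+1}\bar Y_t^T\quad(t<T).$$
The subscripts $t$ and $u$ always refer to levels. Thus $M_{t,:}$ is a block row and $M_{:,t}$ is a block column.

The product $A\cdot\operatorname{BlkDiag}(Q_1^T,\dots,Q_T^T)$ is a positive definite matrix plus a skew-symmetric one, so $A$ is nonsingular. Since $\nu_{t+1}^2\le0.8\,\nu_t^2$, for $\theta=0$ we have
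$$\|A\|_F^2=\sum_{t\le T}\nu_t^2+\sum_{t<T}4k_ta_t\le(1+4k_1^{-14})\sum_{t\le T}\nu_t^2\le6\nu_1^2.\tag{4}$$

We record three properties of the chain. Let $\Pi_t=I-Z_tZ_t^T-Y_tY_t^T$.

First, call $x\in\mathbb R^{n_t}$ *sparse* if it has at most $2k_t^2$ nonzero entries. By Lemma 10(b), every sparse $x$ satisfies
$$\|[Z_t,Y_t]^Tx\|,\ \|[\bar Z_t,\bar Y_t]^Tx\|\le\omega_t\|x\|,\qquad\text{and so}\qquad\|\Pi_tx\|,\ \|\Pi_tQ_tx\|\ge\|x\|/\sqrt2.\tag{5}$$

Second, $\Pi_t$ removes the couplings. For $u\ne t$,
$$\Pi_tA_{tt}=a_t\Pi_tQ_t,\qquad \Pi_tA_{tu}=0,\qquad A_{tt}Q_t^T\Pi_t=a_t\Pi_t,\qquad A_{ut}Q_t^T\Pi_t=0.\tag{6}$$

Third, eliminating level $t-1$ turns the diagonal block of level $t$ into
$$N_t=X_tQ_t,\qquad\text{where } X_t=a_tI+Z_tZ_t^T.$$
Precisely, for $t\ge2$, block multiplication with $Y_{t-1}^TZ_{t-1}=0$ gives
$$A_{t,:}-a_{t-1}^{-1/2}Z_tY_{t-1}^TA_{t-1,:}=[\,0,\dots,0,\ N_t,\ A_{t,t+1},\ 0,\dots,0\,],\tag{7}$$
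$$A_{:,t}+a_{t-1}^{-1/2}A_{:,t-1}\bar Y_{t-1}\bar Z_t^T=[\,0;\dots;0;\ N_t;\ A_{t+1,t};\ 0;\dots;0\,].\tag{8}$$
In both, $N_t$ stands in position $t$, and semicolons separate block rows. Here and below, terms that refer to level $0$ or level $T+1$ are omitted. With this convention, (7) and (8) also hold for $t=1$ when $\theta=1$.

## Appendix B. Proofs of the Lower Bounds

Appendix B.1 analyzes the chain. Theorems 4 and 7 are deduced in B.2 and B.3, and Theorem 9(a) is proved in B.4.

### B.1 Accurate Approximations of the Chain

Given index sets $\mathcal I$ and $\mathcal J$, let $\mathcal I_t$ and $\mathcal J_t$ be their parts in level $t$, and let $p_t=\min\{|\mathcal I_t|,|\mathcal J_t|\}$. Call level $t$ *light* if $p_t<k_t^2$, and *full* if $p_t>n_t-k_t^2$.

For any $U$ supported on $\mathcal J\times\mathcal I$, the residual $E=A-AUA$ satisfies
$$\operatorname{rank}(a_tQ_t-E_{tt})\le p_t+3k_t.\tag{9}$$
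Indeed, this matrix equals $(AUA)_{tt}$, minus $\theta Z_1\bar Z_1^T$ if $t=1$. Its columns lie in the span of $Z_t$, $Y_t$ and the columns $\mathcal J_t$ of $Q_t$. Its rows lie in the span of the rows of $\bar Z_t^T$ and $\bar Y_t^T$ and the rows $\mathcal I_t$ of $Q_t$.

**Proposition 11.** *Let $A$ be the matrix of Appendix A.2. Suppose that $c\le r\le c+g$, that $UW=I_c$, and that $\|A-CUR\|_F\le1$. If level $T$ is not full, then $\theta=0$ and every level is light.*

**Proof.** Let $P$ be the diagonal projector onto the coordinates in $\mathcal I$, and put
$$V=UA,\qquad V'=AU,\qquad \Gamma=P(I-V'),\qquad E^\circ=(I-P)E=E-\Gamma A.$$
Since $UW=I_c$, the columns $\mathcal J$ of $V$ are those of the identity. So $E=A(I-V)$ vanishes on the columns $\mathcal J$. The matrix $\Gamma$ is supported on $\mathcal I\times\mathcal I$, where it equals $I_r-WU$, so $\operatorname{rank}(\Gamma)=r-c\le g$. Thus $E^\circ$ vanishes on the rows $\mathcal I$ and the columns $\mathcal J$, has Frobenius norm at most $1$, and differs from $E$ by a matrix of rank at most $g$.

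The columns $\mathcal J_t$ of $W$ are independent, and the rows $\mathcal I_t$ of $W$ have rank at least $|\mathcal I_t|-g$. The off-diagonal blocks in block row $t$ of $A$ have total rank at most $3k_t$, and the same holds for block column $t$. Hence $|\mathcal I_t|$ and $|\mathcal J_t|$ differ by at most $3k_t+g$. In a light level, every vector supported on $\mathcal I_t$ or on $\mathcal J_t$ is therefore sparse.

*Step 1: every level is light or full.* Suppose instead that $q=\min\{p_t,n_t-p_t\}\ge k_t^2$. Choose $p_t$ rows from $\mathcal I_t$ and $p_t$ columns from $\mathcal J_t$, and list them first, so that
$$Q_t=\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix}.$$
Since $Q_t^{-1}=Q_t^T$, the Schur complement of $F_{11}$ is $F_{22}^{-T}$.

Take $j$ and $\sigma$ from (2) with $p=q$. We claim that $F_{22}$ has at least $j$ singular values that are at most $\sigma$. If $q=n_t-p_t$, this is Lemma 10(c) with $X=I$. If $q=p_t$, that lemma applies to $F_{11}$. The identities $F_{11}^TF_{11}=I-F_{21}^TF_{21}$ and $F_{22}F_{22}^T=I-F_{21}F_{21}^T$ then show that the singular values of $F_{11}$ occur, with multiplicity, among those of $F_{22}$.

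The matrix $E^\circ_{tt}$ is zero outside its lower right block, which we call $E'$. By (9), $a_tQ_t-E^\circ_{tt}$ has rank at most $p_t+3k_t+g$. Taking the Schur complement of $a_tF_{11}$ gives
$$\operatorname{rank}\big(a_tF_{22}^{-T}-E'\big)\le3k_t+g\le j/2,$$
where the last inequality uses $q\ge k_t^2$ and $\kappa\ge6$. By the Eckart–Young theorem and (3),
$$\|E'\|_F^2\ge\frac j2\cdot\frac{a_t^2}{\sigma^2}\ge75 .$$
This contradicts $\|E\|_F\le1$.

*Step 2: the level where the elimination stops.* Suppose that the conclusion is false. If some level is full, let $t-1$ be the last full level. Otherwise $\theta=1$, and we let $t=1$. In both cases $t\le T$, the identities (7) and (8) hold, level $t$ is light, and level $t+1$ is light if it exists. We fix this $t$ and derive a contradiction.

By (6), we have $a_t\Pi_tQ_tV_{t,:}=\Pi_t(A-E)_{t,:}$, and the right side has Frobenius norm at most $\nu_t+1\le2$. Likewise $a_tV'_{:,t}\Pi_t=(A-E)_{:,t}Q_t^T\Pi_t$ has Frobenius norm at most $2$. The columns of $V_{t,:}$ and the rows of $V'_{:,t}$ are sparse, so (5) gives
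$$\|V_{t,:}\|_F\le3/a_t,\qquad\|V'_{:,t}\|_F\le3/a_t.\tag{10}$$
Again by (6),
$$V_{t,t+1}Q_{t+1}^T\Pi_{t+1}=a_{t+1}U_{t,t+1}\Pi_{t+1},\qquad \Pi_{t+1}V'_{t+1,t}=a_{t+1}\Pi_{t+1}Q_{t+1}U_{t+1,t}.$$
The rows of $U_{t,t+1}$ and the columns of $U_{t+1,t}$ are sparse, so (5) and (10) give
$$\|U_{t,t+1}\|_F,\ \|U_{t+1,t}\|_F\le\frac5{a_ta_{t+1}}.\tag{11}$$

*Step 3: $U_{tt}$ nearly inverts the intersection of $N_t$.* Multiply (8) on the left by $U_{t,:}$ to obtain
$$U_{tt}N_t=V_{tt}+\Delta,\qquad\Delta=a_{t-1}^{-1/2}\,V_{t,t-1}\bar Y_{t-1}\bar Z_t^T-\sqrt{a_t}\;U_{t,t+1}Z_{t+1}\bar Y_t^T.$$
The block $V_{t,t-1}$ vanishes on the columns $\mathcal J_{t-1}$. Since level $t-1$ is full, the rows of this block are sparse. By (5), (10), (11) and (1),
$$a_t\|\Delta\|_F\le\frac{3\,\omega_{t-1}}{\sqrt{a_{t-1}}}+\frac{5\sqrt{a_t}\,\omega_{t+1}}{a_{t+1}}\le3k_{t-1}^{-5}+5k_t^{-8}k_{t+1}^3=136\,k_t^{-5}.\tag{12}$$
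Together with (10), this shows that
$$\|U_{tt}N_t\|_F\le4/a_t.\tag{13}$$

Let $x$ be supported on $\mathcal J_t$. Then $V_{tt}x=x$. The rows of $\Delta$ lie in the row space of $[\bar Z_t,\bar Y_t]^T$, so $\|\Delta x\|\le\omega_t\|\Delta\|_F\|x\|\le136k_t^{-2}\|x\|\le\|x\|/2$. Therefore
$$\|U_{tt}N_tx\|\ge\|x\|/2\qquad\text{for all $x$ supported on }\mathcal J_t.\tag{14}$$
In particular, $|\mathcal J_t|\le\operatorname{rank}(U_{tt})\le|\mathcal I_t|$.

For a bound in the other direction, multiply (7) on the right by $U_{:,t}$ and substitute $V'=P+(I-P)V'-\Gamma$. For $y$ supported on $\mathcal I_t$, this gives
$$y^TN_tU_{tt}=y^T+y^T\Delta'-y^T\Gamma',$$
where
$$\Delta'=-a_{t-1}^{-1/2}Z_tY_{t-1}^T\big((I-P)V'\big)_{t-1,t}+\sqrt{a_t}\;Y_t\bar Z_{t+1}^TU_{t+1,t},\qquad\Gamma'=\Gamma_{tt}-a_{t-1}^{-1/2}Z_tY_{t-1}^T\Gamma_{t-1,t}.$$
The columns of $((I-P)V')_{t-1,t}$ are sparse because level $t-1$ is full. So $\Delta'$ also obeys the bound (12). Its columns lie in the range of $[Z_t,Y_t]$, and hence $\|y^T\Delta'\|\le\|y\|/2$.

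The rows of $\Gamma'$ lie in the row space of $\Gamma_{:,t}$, so $\operatorname{rank}(\Gamma')\le g$. The vectors $y$ supported on $\mathcal I_t$ with $y^T\Gamma'=0$ thus form a space of dimension at least $|\mathcal I_t|-g$, and $y\mapsto y^TN_tU_{tt}$ is injective on it. Since $\operatorname{rank}(U_{tt})\le|\mathcal J_t|$, we conclude that
$$|\mathcal J_t|\le|\mathcal I_t|\le|\mathcal J_t|+g.\tag{15}$$

*Step 4: level $t$ contains at least $k_t/2$ chosen columns.* Multiply (7) by $Z_t^T$ on the left and by $(I-V)_{:,t}$ on the right. Since $Z_t^TA_{t,t+1}=0$, we get
$$Z_t^TE_{tt}-a_{t-1}^{-1/2}Y_{t-1}^TE_{t-1,t}=(1+a_t)\,\bar Z_t^T(I-V_{tt}).$$
Replace $E_{t-1,t}$ by $E^\circ_{t-1,t}$. This changes the left side by a matrix of rank at most $g$. The columns of $E^\circ_{t-1,t}$ are sparse, so the new left side has Frobenius norm at most $1+\omega_{t-1}/\sqrt{a_{t-1}}\le2$.

Hence $\bar Z_t^T$ is within Frobenius distance $2$ of a matrix of rank at most $|\mathcal J_t|+g$. All $k_t$ singular values of $\bar Z_t^T$ equal $1$, so
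$$|\mathcal J_t|\ge k_t-g-4\ge k_t/2.$$

*Step 5: the contradiction.* Take $j$ and $\sigma$ from (2) with $p=|\mathcal J_t|$, which lies in $[k_t/2,\,2k_t^2]$. By (15) we may choose $p$ indices in $\mathcal I_t$. Let $S$ be an orthonormal basis for the span of the corresponding columns of $X_t$. Extend it by at most $g$ vectors to an orthonormal basis $\hat S$ for the span of all the columns $\mathcal I_t$ of $X_t$.

By Lemma 10(c), there is a $j$-dimensional space of vectors $x$, supported on $\mathcal J_t$, with $\|S^TQ_tx\|\le\sigma\|x\|$. Require in addition that $Q_tx$ be orthogonal to the added basis vectors. This leaves a space of dimension at least $j-g\ge j/2$, on which $y=\hat S\hat S^TQ_tx$ satisfies $\|y\|\le\sigma\|x\|$.

The matrix $X_t$ is symmetric and $U_{tt}$ is supported on the columns $\mathcal I_t$, so $U_{tt}X_t=U_{tt}X_t\hat S\hat S^T$. By (14),
$$\|U_{tt}X_ty\|=\|U_{tt}N_tx\|\ge\frac{\|x\|}2\ge\frac{\|y\|}{2\sigma}.$$
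This shows that $x\mapsto y$ is injective, and that $U_{tt}X_t$ has at least $j/2$ singular values of size at least $1/(2\sigma)$. By (3),
$$\|U_{tt}N_t\|_F^2=\|U_{tt}X_t\|_F^2\ge\frac j{8\sigma^2}\ge\frac{150}{8a_t^2}>\frac{16}{a_t^2}.$$
This contradicts (13). ∎

### B.2 The Proof of Theorem 4

Let $\Lambda=k/(g+\sqrt{k\log k})$. On the identity matrix of order $m$, every approximation of rank at most $m/3$ has squared error at least $2m/3$. By taking $\gamma$ small, we may therefore assume that $\Lambda$ exceeds any fixed absolute constant. Then $k_1=\lfloor k/2\rfloor$ satisfies $k_1\ge k_0$ and $\nu_1\le1$, and $\nu_1^2=O(1/\Lambda)$.

Let $A$ be the chain with $\theta=1$ and with $T$ as large as we like. Put $B=\operatorname{BlkDiag}(A,A^T)$, and let $m$ be its order. Removing the two terms that contain $\theta$ changes $B$ by a matrix of rank at most $k$. So (4) gives $\|B-B_k\|_F^2\le12\nu_1^2$.

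Call a pair $(\mathcal I,\mathcal J)$ *admissible* if $|r-c|\le g$ and $\min\{c,r\}\le m/3$. We claim that $\|B-BUB\|_F>1$ whenever the pair is admissible and $U$ is a left or right inverse of $W=B_{\mathcal I,\mathcal J}$.

Transposing and exchanging the two summands leaves $B$ unchanged, so we may assume $UW=I_c$. Write $W=\operatorname{BlkDiag}(W^{(1)},W^{(2)})$, and let $U^{(1)}$ be the part of $U$ whose rows and columns both belong to the first summand. Then $U^{(1)}W^{(1)}=I$. Both $W^{(1)}$ and $W^{(2)}$ have at least as many rows as columns, so $W^{(1)}$ has at most $g$ more rows than columns. Level $T$ of $A$ is not full, because $n_T-k_T^2>m/3\ge c$. Since $\theta=1$, Proposition 11 gives $\|A-AU^{(1)}A\|_F>1$. This matrix is a block of $B-BUB$, which proves the claim.

It remains to deal with rank-deficient intersections. Choose matrices $B^{(\ell)}\to B$ all of whose minors are nonzero. Every intersection $W$ of $B^{(\ell)}$ has full rank, so $WUW=W$ means that $U$ is a left or right inverse of $W$.

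Suppose that infinitely many $B^{(\ell)}$ had an admissible interpolating decomposition with error at most $1$. Along a subsequence the index sets would be constant. The matrices $U$ would be bounded, because $B$ is nonsingular. A limit point of them would contradict the claim.

Hence, for large $\ell$, every admissible interpolating decomposition of $B^{(\ell)}$ has error greater than $1$. The best rank-$k$ approximation of $B^{(\ell)}$ has squared error at most $13\nu_1^2=O(1/\Lambda)$. This matrix proves the theorem. ∎

### B.3 The Proof of Theorem 7

*The infinite matrix.* Take $g=0$ and $\theta=0$, and let $A$ be the chain with infinitely many levels. Choose $k_1$ so large that $6\nu_1^2\le1$. Then $\|A\|_F\le1$ by (4).

Let $E$ be the residual of any finite cross of $A$. If $\|E\|_F>1$, then $\|E\|_F\ge\|A\|_F$. Otherwise, truncate $A$ at any level $T$ beyond all the pivots. The residual of the truncated matrix is a submatrix of $E$, so Proposition 11 shows that every level is light. By (9) and the Eckart–Young theorem, $\|E_{tt}\|_F^2\ge a_t^2(n_t-2k_t^2)$ for all $t$. Summing over $t$ and using (4),
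$$\|E\|_F^2\ge(1-2k_1^{-30})\sum_t\nu_t^2\ge\frac{1-2k_1^{-30}}{1+4k_1^{-14}}\,\|A\|_F^2.$$
For large $k_1$, both cases give $\|E\|_F\ge(1-\delta)\|A\|_F$.

*The function.* Split the interval $[1/(t+1),1/t]$ into $n_t$ cells of length $h_t=1/(t(t+1)n_t)$, one for each index of level $t$. Let $\phi_i$ be the tent function supported on the cell of index $i$, scaled to have unit $L^2$ norm. Its height is $\sqrt{3/h_t}$. With $A(i,j)$ denoting the entries of $A$, define
$$f(x,y)=\sum_{i,j}A(i,j)\,\phi_i(x)\,\phi_j(y).$$

At each point at most one $\phi_i$ is nonzero. A nonsingular matrix of values of $f$ is therefore a square submatrix of $A$ with its rows and columns rescaled. The scalings cancel in the formula for $\tilde f$. Hence $f-\tilde f=\sum_{i,j}E(i,j)\phi_i(x)\phi_j(y)$, where $E$ is the residual of a cross of $A$. The $\phi_i$ are orthonormal, so
$$\|f-\tilde f\|_{L^2}=\|E\|_F\ge(1-\delta)\|A\|_F=(1-\delta)\|f\|_{L^2}.$$

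*Hölder continuity.* Write $f=\sum_tf_t$, where $f_t$ collects the blocks $(t,t)$, $(t,t+1)$ and $(t+1,t)$. By Lemma 10(a), Lemma 10(b) and (1), the entries of these blocks are $O(\nu_t\sqrt{\log k_t}/n_t)$. Thus
$$\sup|f_t|=O\big(t^2\nu_t\sqrt{\log k_t}\big)=O(k_t^{-1/5}),$$
and $f_t$ has Lipschitz constant $O(k_t^{-1/5}/h_{t+1})=O(k_t^{32})$. For $\alpha=1/200$ and $z,z'\in[0,1]^2$, it follows that
$$|f_t(z)-f_t(z')|=O\big(k_t^{-(1-\alpha)/5+32\alpha}\big)\|z-z'\|^\alpha=O\big(k_t^{-0.039}\big)\|z-z'\|^\alpha .$$
These bounds are summable over $t$. ∎

### B.4 The Proof of Theorem 9(a)

*The matrix.* Let $m=kb\ge12k^2/\epsilon^3$, where $b$ is a power of $4$. Put $Z=I_k\otimes\mathbf 1_b/\sqrt b$ and $B=I+mZZ^T$. Up to scaling, $B$ is the block diagonal matrix of Wang and Zhang.

Let $H$ be the Kronecker power of $\frac12\mathbf 1_4\mathbf 1_4^T-I_4$ that has order $b$. It is orthogonal, its entries are $\pm b^{-1/2}$, and $H\mathbf 1_b=\mathbf 1_b$. Let $F$ be an orthogonal matrix of order $k$ with squared entries at most $2/k$, such as the discrete cosine transform. Every orthogonal $Q$ close enough to $F\otimes H$ has two properties:

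- its squared entries are at most $3/m$;
- the rows of $\tilde Z=QZ$ have squared norm at most $2k/m$.

Each minor of $QB$ is an analytic function of $Q$. It is not identically zero on either component of the orthogonal group, since $Q$ can map the span of the chosen columns of $B$ onto the chosen coordinate subspace. So we can choose such a $Q$ for which all minors of $A=QB$ are nonzero.

We have $\|A-A_k\|_F^2=m-k$. Consider an interpolating decomposition with factor at most $1+\epsilon$, and let $s=\min\{c,r\}$ and $\ell=\max\{c,r\}$. Then
$$\|A-CUR\|_F^2\le m-k+3\epsilon m.\tag{16}$$

*The shorter side.* This is the usual column selection argument. Write $A^TA=I+\lambda ZZ^T$, where $\lambda=m^2+2m$. Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $Z_{\mathcal J,:}^TZ_{\mathcal J,:}$. Their sum is at most $2ck/m$. Computing the trace of the Schur complement of $A^TA$, and then applying the Cauchy–Schwarz inequality, gives
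$$\|A-CC^\dagger A\|_F^2=m-c+\sum_{i=1}^k\frac{\lambda(1-\mu_i)}{1+\lambda\mu_i}\ge m-c-k+\sum_{i=1}^k\frac1{\mu_i+1/\lambda}\ge m-c-k+\frac{km}{2c+1}.$$
Since $AA^T=I+\lambda\tilde Z\tilde Z^T$, the same bound holds for rows, with $r$ in place of $c$. So (16) gives $km/(2s+1)\le3\epsilon m+s$. If $s\le k/\epsilon$, then $s\le\epsilon m$, and hence $2s+1\ge k/(4\epsilon)$. In all cases,
$$s\ge k/(9\epsilon)\ge4k.$$

*The longer side.* We may assume $\ell\le k/\epsilon^2$. The intersection $W$ has rank $s$, and it differs from $Q_{\mathcal I,\mathcal J}$ by a matrix of rank at most $k$. Hence $\sum_{i>k}\sigma_i(W)^2\le3s\ell/m$. From $WUW=W$ we get $W^\dagger=(W^\dagger W)U(WW^\dagger)$. By the Cauchy–Schwarz inequality,
$$\|U\|_F^2\ge\|W^\dagger\|_F^2\ge\frac{(s-k)^2m}{3s\ell}\ge\frac{3ms}{16\,\ell}.$$

Let $\Pi=I-ZZ^T$ and $\tilde\Pi=I-\tilde Z\tilde Z^T$. Then $\tilde\Pi A=A\Pi=Q\Pi=\tilde\Pi Q$, so
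$$\tilde\Pi(A-AUA)\Pi=Q\Pi-K,\qquad\text{where }K=Q(\Pi U\tilde\Pi)Q.$$
The matrix $U$ has at most $\ell$ nonzero rows and columns, and $2k\ell/m\le1/6$. Therefore $\|K\|_F^2\ge(5/6)^2\|U\|_F^2\ge ms/(8\ell)$. Also $\operatorname{rank}(K)\le s$, so $|\operatorname{tr}(K^TQ\Pi)|\le\sqrt s\,\|K\|_F$. It follows that
$$\|A-CUR\|_F^2\ge m-k+\|K\|_F^2-2\sqrt s\,\|K\|_F\ge m-k+\frac{ms}{16\,\ell}-2s.$$
Since $2s\le\epsilon m$, comparison with (16) gives $\ell\ge s/(64\epsilon)\ge k/(576\epsilon^2)$. ∎

## Appendix C. Proofs of the Upper Bounds

Throughout this appendix, $\tau=\|A-A_k\|_F^2$.

### C.1 The Proof of Theorem 5

Let $c=2k-1$ and $h=g+1$. If $\operatorname{rank}(A)\le c$, a cross of size $\operatorname{rank}(A)$ is exact. Otherwise, following Zamarashkin and Osinsky (2018), draw sets $\mathcal I_0$ and $\mathcal J$ of size $c$ with probability $\det(A_{\mathcal I_0,\mathcal J})^2/e_c(A)$. Let $E$ be the residual of this cross.

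By the Cauchy–Binet formula, $\mathcal J$ is a volume sample. Lemma 1 then gives $\mathbb E\|A-CC^\dagger A\|_F^2\le2\tau$.

Up to sign, each nonzero $h\times h$ minor of $E$ is a minor of $A$ of size $c+h$ divided by $\det(A_{\mathcal I_0,\mathcal J})$. Each minor of $A$ arises from at most $\binom{c+h}h^2$ pairs $(\mathcal I_0,\mathcal J)$. By Lemma 1 and $c+h\le3k$,
$$\mathbb E\,e_h(E)\le\binom{c+h}h^2\,\frac{e_{c+h}(A)}{e_c(A)}\le\frac{(3k)^{2h}}{(h!)^2}\Big(\frac\tau k\Big)^h.$$
Let $\rho=(h!\,e_h(E))^{1/h}$. Jensen's inequality and $h!\ge(h/e)^h$ give $\mathbb E\rho\le25k\tau/h$. Fix an outcome with
$$\|A-CC^\dagger A\|_F^2+\rho\le(2+25k/h)\,\tau.$$

There is a set $\mathcal K$ of at most $g$ rows of $E$ such that the projector $P$ onto their span satisfies $\|E(I-P)\|_F^2\le\rho$. This is clear if $\operatorname{rank}(E)\le g$. Otherwise the $h$ numbers $(i+1)e_{i+1}(E)/e_i(E)$, for $0\le i\le g$, have product $\rho^h$. One of them is at most $\rho$, and we apply Lemma 1 to $E^T$.

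Let $\mathcal I=\mathcal I_0\cup\mathcal K$ and
$$\tilde A=(A-E)+CC^\dagger EP.$$
The columns of $\tilde A$ lie in the range of $C$ and its rows lie in the row space of $R$, so $\tilde A=CUR$ for some $U$. Both $E$ and $P$ vanish on the columns $\mathcal J$. Hence $\tilde A$ agrees with $A$ on those columns, and the decomposition is interpolating. Finally, $(I-CC^\dagger)E=(I-CC^\dagger)A$, so
$$\|A-\tilde A\|_F^2=\|A-CC^\dagger A\|_F^2+\|CC^\dagger E(I-P)\|_F^2\le(2+25k/h)\,\tau.\qquad∎$$

### C.2 The Proof of Theorem 9(b)

Assume $A\ne0$. By Lemma 1, there are $c\le k+k/\epsilon$ independent columns for which $N=A-CC^\dagger A$ satisfies $\|N\|_F^2\le(1+\epsilon)\tau$. Let $Z$ be an orthonormal basis for the range of $C$. Put $\lambda=\|N\|_F^2/c$ and $\hat N=N(N^TN+\lambda I)^{-1/2}$, with $\hat N=0$ if $N=0$.

The matrix $M=[Z,\hat N]$ has $\|M\|_2\le1$ and $\|M\|_F^2\le2c$. Apply Lemma 2 with $\eta=\sqrt\epsilon/12$. It gives a diagonal $D\succeq0$ with $O(c/\epsilon)$ nonzero entries such that
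$$Z^TD^2Z\succeq\tfrac34I,\qquad\|Z^TD^2\hat N\|_2\le3\eta.$$
The matrix $Z^TD^2\hat N$ has $c$ rows, so
$$\|Z^TD^2N\|_F^2=\big\|Z^TD^2\hat N\,(N^TN+\lambda I)^{1/2}\big\|_F^2\le9\eta^2\big(\|N\|_F^2+\lambda c\big)=18\eta^2\|N\|_F^2.$$

Let $\mathcal I$ be the support of $D$, and let $U=(DW)^\dagger D$ with $D$ restricted to $\mathcal I$. Then $UW=I_c$ and $CUR=Z(Z^TD^2Z)^{-1}Z^TD^2A$. Therefore
$$\|A-CUR\|_F^2=\|N\|_F^2+\|(Z^TD^2Z)^{-1}Z^TD^2N\|_F^2\le(1+32\eta^2)\|N\|_F^2\le(1+\epsilon)^2\tau.\qquad∎$$
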